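# HOW MUCH RISK DOES CHERNOFF INFORMATION LEAVE OPEN? SHARP AMBIGUITY WITHOUT SIGN SYMMETRY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A policy-gradient batch can point against the population gradient. A recent ambiguity law shows that Chernoff information $C$ and a log-likelihood-ratio radius $B$ determine the probability of this event within a factor $\Theta(\min\{\sqrt n,e^{B/4}\})$, where $n$ is the batch size. That law assumes that the two hidden gradient signs produce mirror-image distributions. We determine what happens without this assumption. The ambiguity then has three phases, of orders $n^{1-(\log n)/B}$, $\sqrt n\,e^{B/16}$ and $e^{5B/16}$. With no restriction on the radius it is asymptotic to $e(e^C-1)n$, and linear ambiguity survives exact matching of any finite number of gradient moments. We also prove a converse to Chernoff's bound that needs no regularity assumption: for every pair of distributions and every $n$, the equal-prior Bayes error is at least $e^{-(n+1)C}/(2e(n+1))$. The order $1/n$, the extra sample in the exponent and the constant $2e$ are all optimal. Consequently, Chernoff information determines the batch size needed for a target confidence to first order, uniformly over all pairs.

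## 1 INTRODUCTION

In reinforcement learning, a policy-gradient (PG) method averages $n$ one-trajectory gradient estimates and moves the policy along the result. With positive probability this direction is downhill. Anonymous (2027) asks which one-trajectory summaries identify that probability. In the central construction of that paper, a hidden sign selects one of two transition laws, and the REINFORCE sample is proportional to their log-likelihood ratio (LR). The wrong-direction risk is then a Bayes error, and Chernoff information fixes its exponent. The remaining ambiguity is shown to grow like $\sqrt n$ until the LR radius stops it.

The two laws in that result are reflections of each other. Rare-event problems have no reason to be symmetric in this way: evidence that an action is harmful need not resemble evidence that it is helpful. This raises a question: *is the square-root law a property of Chernoff information, or a property of the symmetry?*

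Classical asymptotics suggest the first answer. For any fixed pair of distinct laws with bounded LR, symmetric or not, the Bayes error has order $n^{-1/2}e^{-nC}$. The second answer is nevertheless the correct one. Under the tilted law that governs errors, the LR sum can lie on a widely spaced lattice that avoids the decision boundary. Wide spacing makes each lattice point more likely, but it also moves the nearest points away from the boundary. Under symmetry the second effect can at most cancel the first. Without symmetry it can dominate.

**Contributions.** (i) We prove a converse to Chernoff's bound that holds for all pairs and all sample sizes, with an optimal constant. (ii) We find the exact leading term of the ambiguity at fixed Chernoff information. (iii) We determine the complete phase diagram under an LR-radius bound. (iv) We derive consequences for moment-matched PG instances, batch sizing and quantum state discrimination.

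## 2 Related work and the unresolved gap

**Ambiguity under symmetry.** The closest work is Theorem 2 of Anonymous (2027), stated as (2) below. We take from that paper the extremal question, the PG realization, the rare-spike example and the use of anti-concentration to bound the largest risk. Its bound on the smallest risk uses the nonnegativity of even powers of a real characteristic function. That argument requires symmetry, and we show that its conclusion does too.

**Refinements of Chernoff's theorem.** Chernoff (1952) identified the error exponent. Bahadur & Ranga Rao (1960) and Efron & Truax (1968) give the $n^{-1/2}$ prefactor for a fixed pair. At finite $n$, the converse of Shannon et al. (1967) loses a factor exponential in $\sqrt n$ times a tilted standard deviation. Zhou & Li (2018) obtain matching bounds under a third-moment condition and a lower bound on the tilted variance, with constants depending on that condition. The quantum finite-sample bounds of Audenaert et al. (2012) and the refined asymptotics of Nuradha et al. (2026) also involve features of the states other than the exponent. These results do not give the worst case at fixed $C$.

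**Distribution-free converses.** The classical Bhattacharyya lower bound and the one-shot bound of Kazemi et al. (2025) hold for all pairs, but they square an affinity. At equal priors they give a lower bound of order $e^{-2nC}$. Accordingly, they determine sample complexity up to a constant factor (Pensia et al., 2024; Kazemi et al., 2025). A similar square appears in the tail bounds of Hahn & Klass (1997) for arbitrary i.i.d. sums. Our converse replaces $2n$ by $n+1$, at an optimal polynomial cost. We know of no earlier determination of this cost.

**Product-space inequalities.** We use the Efron–Stein inequality and tensorization of entropy (Boucheron et al., 2013), the generalized Hölder inequality of Finner (1992), and a variant of the isoperimetric inequality of Talagrand (1993). We prove the variant by the interpolation method of Ivanisvili et al. (2020). The new step is a leave-one-out inequality that connects these tools to Bayes error.

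## 3 Methodology and Theory

We define the risk and then state three theorems, which condition on successively more information. Their consequences follow. The appendices contain all proofs.

### 3.1 Problem formulation

Let $P_+,P_-$ be probability laws with densities $p_+,p_-$. Put

$$L=\log\frac{p_+}{p_-},\qquad M(t)=\int p_+^tp_-^{1-t},\qquad C=-\log\inf_{0<t<1}M(t).$$

The equal-prior Bayes error from $n$ observations, and its Chernoff prefactor, are

$$e_n^*=\frac12\int\min\{p_+^{\otimes n},p_-^{\otimes n}\},\qquad H_n=2e^{nC}e_n^* .$$

Chernoff's bound says that $H_n\le1$.

A pair of distinct laws with $|L|\le B$ defines an *LR-aligned PG instance*. Given a hidden sign $s\in\{+,-\}$, draw $A\sim\mathrm{Bernoulli}(\sigma(\eta))$, where $\sigma$ is the logistic function. Independently draw a transition from $P_s$, and pay the reward $(2A-1)L/B$. Write $J_s(\eta)$ for the expected reward. The REINFORCE sample is

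$$\widehat g(\eta)=(2A-1)(A-\sigma(\eta))L/B,\qquad\text{so}\qquad \widehat g(0)=L/(2B).$$

The mean of $\widehat g(0)$ has sign $s$, because Kullback–Leibler divergences are positive. Let $S_n=L_1+\dots+L_n$. If $L$ has no atoms, the strict wrong-direction risk at $\eta=0$, averaged over the hidden sign, is

$$\tfrac12\big[P_+^{\otimes n}(S_n<0)+P_-^{\otimes n}(S_n>0)\big]=e_n^*. \tag{1}$$

Using the worse of the two signs would change (1) by a factor of at most two.

Fix $C_0>0$, and put $m=e^{C_0}$ and $a(C_0)=2\,\mathrm{arcosh}(m)$.

**Definition 1 (Ambiguity without symmetry).** *For $B>a(C_0)$, let $\mathcal P(C_0,B)$ consist of all pairs for which $C=C_0$, $|L|\le B$, and $L$ has an absolutely continuous law. Let $\mathcal P(C_0,\infty)$ be the union of these classes. Define*

$$\Gamma_n(C_0,B)=\frac{\sup_{\mathcal P(C_0,B)}e_n^*}{\inf_{\mathcal P(C_0,B)}e_n^*}.$$

A pair is *sign-symmetric* if the law of $L$ under $P_+$ is the law of $-L$ under $P_-$. For this subclass, Anonymous (2027) proves that the corresponding ratio is

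$$\Gamma_n^{\mathrm{sym}}(C_0,B)=\Theta_{C_0}\big(\min\{\sqrt n,e^{B/4}\}\big). \tag{2}$$

### 3.2 A universal converse and the exact ambiguity

**Theorem 1 (Converse to Chernoff's bound).** *For every pair of probability laws with $C<\infty$ and every $n\ge1$,*

$$\boxed{\;e_n^*\ \ge\ \frac{n^n}{2(n+1)^{n+1}}\,e^{-(n+1)C}\ \ge\ \frac{e^{-(n+1)C}}{2e(n+1)}.\;}$$

The proof, in Appendix B, chooses the tilt so that $\{S_n>0\}$ has a prescribed probability. It then draws $n+1$ observations and examines the signs of the $n+1$ leave-one-out sums. Disagreement among these signs forces Bayes error, and product-space inequalities force disagreement.

**Theorem 2 (Exact ambiguity at fixed Chernoff information).** *Fix $C_0>0$. Over $\mathcal P(C_0,\infty)$, the supremum of $H_n$ is $1$, and as $n\to\infty$,*

$$\inf H_n=\frac{1+o(1)}{e(e^{C_0}-1)\,n},\qquad \Gamma_n(C_0,\infty)=(1+o(1))\,e(e^{C_0}-1)\,n .$$

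Appendix E gives the proof. This result shows that Theorem 1 is optimal. Suppose that $2e_n^*\ge c\,e^{-(n+\theta)C}/(n+1)$ for all pairs and all $n$, with $c>0$. Then $c\,m^{-\theta}\le1/(e(m-1))$ for every $m>1$. Letting $m\to\infty$ gives $\theta\ge1$, and $c\le1/e$ when $\theta=1$.

### 3.3 Sharp ambiguity under an LR-radius bound

**Theorem 3 (Three-phase law).** *Fix $C_0>0$. For every $n\ge2$ and $B>a(C_0)$, put $y=\min\{\log n,B/4\}$. Over $\mathcal P(C_0,B)$,*

$$\sup H_n=\Theta_{C_0}\big(\min\{1,e^{B/4}/\sqrt n\}\big),\qquad \inf H_n=\Theta_{C_0}\big(n^{-1/2}e^{-y/2+y^2/B}\big). \tag{3}$$

*Consequently,*

$$\boxed{\;\Gamma_n(C_0,B)=\Theta_{C_0}(1)\times\begin{cases}n^{\,1-(\log n)/B},& n\le e^{B/4},\\[2pt] \sqrt n\,e^{B/16},& e^{B/4}\le n\le e^{B/2},\\[2pt] e^{5B/16},& n\ge e^{B/2}.\end{cases}\;}$$

The largest risk has the same order as under symmetry. The additional ambiguity comes from asymmetric instances that are unusually reliable. Linear ambiguity occurs exactly when $B=\Omega(\log^2n)$, whereas the symmetric class reaches its maximum order at $B=O(\log n)$.

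The following heuristic explains the exponents; Appendices C and D give the proof. At tilt $t\le1/2$, a negative LR jump of size $B$ can have tilted probability of order $e^{-tB}$. If $e^{tB}\le n$, each central lattice point then has mass of order $(ne^{-tB})^{-1/2}$. A suitable lattice offset discounts this mass by $e^{-t(1-t)B}$. The product is

$$n^{-1/2}e^{-t(1/2-t)B}.$$

Symmetry forces $t=1/2$, where the exponential factor disappears. Without symmetry the best choice is $t=1/4$, or $t=(\log n)/B$ if that is smaller.

### 3.4 Consequences

Low-order gradient information does not remove the linear ambiguity.

**Corollary 1 (Matched-PG separation).** *For each $C_0>0$ there is $c>0$ with the following property. For all $n,K\ge2$ there are $B<\infty$ and two pairs in $\mathcal P(C_0,B)$ whose risks (1) differ by a factor of at least $cn$. For each hidden sign, their PG instances have identical functions $J_s(\eta)$, $\nabla J_s(\eta)$ and $\mathbb E_s\widehat g(\eta)^r$ for all $r\le K$. Moreover, $|\nabla J_s(0)|\ge(1-e^{-C_0/2})/4$.*

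The required batch size is identified much more precisely than the risk.

**Corollary 2 (Uniform batch sizing).** *Let $0<C<\infty$, $0<\alpha<1/2$ and $\ell=\log(1/(2\alpha))$. The least $n$ with $e_n^*\le\alpha$ satisfies*

$$\frac{\ell-\log(\ell+2)-3}{C}-1\ \le\ n\ \le\ \Big\lceil\frac{\ell}{C}\Big\rceil .$$

Appendix F proves both corollaries. The coefficient of $\log(\ell+2)$ cannot be reduced: for the nearly extremal pairs in Theorem 2, the target $\alpha=e_n^*$ gives $\ell=nC_0+\log n+O(1)$.

**Corollary 3 (Dimension-free quantum converse).** *Let $\varrho_+,\varrho_-$ be density matrices with $\xi=-\log\inf_{0<t<1}\mathrm{Tr}\,\varrho_+^t\varrho_-^{1-t}<\infty$. Every measurement on $n$ copies has equal-prior error at least $e^{-(n+1)\xi}/(4e(n+1))$.*

Indeed, Nussbaum & Szkoła (2009) construct a classical pair with $M(t)=\mathrm{Tr}\,\varrho_+^t\varrho_-^{1-t}$ such that the $n$-copy quantum error is at least $e_n^*/2$ for every $n$. Theorem 1 applies to that pair.

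## 4 Conclusion and scope

The square-root ambiguity law depends on sign symmetry. In general, Chernoff information leaves a factor of order $n$ undetermined, and an LR-radius bound reduces this factor through three phases.

The PG statements concern LR-aligned instances and the risk averaged over the hidden sign. For any other rule that decides the sign from the same observations, Theorem 1 remains a lower bound, but Chernoff's upper bound need not hold. The extremal pairs depend on $n$, as they must, since a fixed pair with bounded LR has a prefactor of order $n^{-1/2}$. We do not determine the best constant in Theorem 1 for each individual $n$, or the smallest radius in Corollary 1.

## A TILTED LAWS AND THE LEAVE-ONE-OUT INEQUALITY

### A.1 Tilted identities

Suppose that $L$ is bounded. For $t\in[0,1]$, let $R_t$ have density $p_+^tp_-^{1-t}/M(t)$. Unless stated otherwise, $\mathbb P$ and $\mathbb E$ refer to i.i.d. sampling from $R_t$. Put

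$$\mu=1/M(t)\in[1,e^C],\qquad k(u)=\min\{e^{-tu},e^{(1-t)u}\},\qquad h_n=\mathbb E\,k(S_n).$$

Since $dP_+=\mu^{-1}e^{(1-t)L}dR_t$ and $dP_-=\mu^{-1}e^{-tL}dR_t$,

$$\mathbb Ee^{-tL}=\mathbb Ee^{(1-t)L}=\mu,\qquad 2e_n^*=\mu^{-n}h_n,\qquad H_n\ge h_n. \tag{4}$$

If $C>0$, the minimizer of $M$ lies in $(0,1)$. At this *Chernoff tilt*, $\mathbb EL=0$ and $H_n=h_n$.

Conversely, suppose that a compactly supported law $R$ on the line, with coordinate $L$, and a number $t\in(0,1)$ satisfy

$$\mathbb E_RL=0,\qquad \mathbb E_Re^{-tL}=\mathbb E_Re^{(1-t)L}=m. \tag{5}$$

Then $m^{-1}e^{(1-t)L}dR$ and $m^{-1}e^{-tL}dR$ form a pair with LR equal to $L$ and $M(t')=m^{-1}\mathbb E_Re^{(t'-t)L}$. By Jensen's inequality, this pair has Chernoff tilt $t$ and $C=C_0$.

The lower bounds use a different tilt.

**Lemma 1 (Quantile tilt).** *Let $L$ be bounded and atom-free, and let $0<x\le1/2$. Either $2e_n^*\ge x$, or, after possibly exchanging $P_+$ and $P_-$, some $t\in(0,1/2]$ satisfies $\mathbb P(S_n>0)=x$.*

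*Proof.* The exchange fixes $R_{1/2}$ and negates $L$, so we may assume $R_{1/2}^{\otimes n}(S_n>0)\ge1/2$. If $2e_n^*<x$, then $R_0^{\otimes n}(S_n>0)=P_-^{\otimes n}(S_n>0)<x$. The probability is continuous in $t$. □

### A.2 One additional observation

From now on $N=n+1$. For i.i.d. $L_1,\dots,L_N$, define

$$I=\{i\le N:\ S_N-L_i>0\},\qquad \rho=|I|/N .$$

Then $\mathbb E\rho=\mathbb P(S_n>0)$. Also, $I$ indexes the $|I|$ smallest observations.

**Lemma 2 (Leave-one-out inequality).** *Let $0<t<1$, let $v\ge1$ be measurable, and put $V=N^{-1}\sum_{i\in I}v(L_i)$. Then*

$$h_n\,\mathbb E[e^{-tL}v(L)]\ \ge\ \mathbb E\left[\Big(\frac V{1-t}\Big)^{1-t}\Big(\frac{1-\rho}t\Big)^t\right].$$

*Proof.* Exchangeability and independence give

$$\mathbb E[Ve^{-tS_N}]=\mathbb E[e^{-tS_n};S_n>0]\;\mathbb E[e^{-tL}v(L)],$$

$$\mathbb E[(1-\rho)e^{(1-t)S_N}]=\mathbb E[e^{(1-t)S_n};S_n\le0]\;\mu .$$

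Since $\mu\le\mathbb E[e^{-tL}v(L)]$, the sum of these two quantities is at most $h_n\mathbb E[e^{-tL}v(L)]$. Apply the weighted arithmetic–geometric mean inequality $u+u'\ge(u/(1-t))^{1-t}(u'/t)^t$ to the two integrands on the left. The powers of $e^{S_N}$ cancel. □

### A.3 Removing atoms

A pair with $|L|\le B$ is described by the law $\nu$ of $\Lambda=e^L$ under $P_-$. This can be any mean-one law on $[e^{-B},e^B]$. We have

$$M(t)=\mathbb E_\nu\Lambda^t,\qquad 2e_n^*=\mathbb E_{\nu^{\otimes n}}\min\{1,\Lambda_1\cdots\Lambda_n\}.$$

Both $C$ and $e_n^*$ are therefore weakly continuous in $\nu$. Absolutely continuous laws are dense: replace $\Lambda$ by $(1-\varepsilon)\Lambda+\varepsilon W$, with $W$ independent and uniform on a short interval centered at $1$.

**Lemma 3.** *If $B>a(C_0)$, every such $\nu$ with $C=C_0$ is a weak limit of members of $\mathcal P(C_0,B)$.*

*Proof.* Let $\nu_B$ be the mean-one law on $\{e^{-B},e^B\}$. Its Chernoff information is $\log\cosh(B/2)>C_0$, so $\nu\ne\nu_B$. At the Chernoff tilt $t$ of $\nu$, strict concavity gives $\mathbb E_{\nu_B}\Lambda^t<\mathbb E_\nu\Lambda^t$. Hence $(1-\varepsilon)\nu+\varepsilon\nu_B$ has $C>C_0$, while $(1-\varepsilon)\nu+\varepsilon\delta_1$ has $C<C_0$.

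Approximate these two laws by absolutely continuous ones, preserving the strict inequalities. Some mixture of the approximants has $C=C_0$. Let $\varepsilon$ and the approximation errors tend to zero. □

We may therefore use discrete examples to bound the extrema in Theorems 2 and 3.

## B PROOF OF THE UNIVERSAL CONVERSE

Replace $P_\pm$ by $(1-\varepsilon)P_\pm+\varepsilon(P_++P_-)/2$. This makes $L$ bounded and changes $e_n^*$ by at most $n\varepsilon$. By joint concavity, it does not decrease any $M(t)$. By Section A.3, it therefore suffices to treat bounded atom-free $L$.

For $n=1$, Cauchy–Schwarz gives

$$e^{-2C}\le M(1/2)^2\le\int\min\{p_+,p_-\}\int\max\{p_+,p_-\}\le4e_1^*,$$

which is stronger than required.

Let $n\ge2$, and apply Lemma 1 with $x=(n/N)^n\in(1/e,4/9]$. Its first alternative implies the theorem. In the second, put

$$w=\Big(\frac\rho{1-t}\Big)^{1-t}\Big(\frac{1-\rho}t\Big)^t .$$

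By (4) and Lemma 2 with $v=1$, we have $2e_n^*=\mu^{-N}\mu h_n\ge e^{-NC}\,\mathbb Ew$. It remains to prove

$$\mathbb Ew\ge x/N. \tag{6}$$

### B.1 The case $1/10\le t\le1/2$

The Efron–Stein inequality states that $\mathrm{Var}f\le\frac12\sum_i\mathbb E(f-f^{(i)})^2$, where $f^{(i)}$ is obtained by resampling coordinate $i$. For $f=\mathbf 1\{S_n>0\}$ it gives

$$x(1-x)\le n\,\mathbb P(N\in I,\ 1\notin I)=N\,\mathbb E[\rho(1-\rho)].$$

Since $\rho^t(1-\rho)^{1-t}\le t^t(1-t)^{1-t}$,

$$w\ge\frac{\rho(1-\rho)}{\big(t^t(1-t)^{1-t}\big)^2}\ge1.9\,\rho(1-\rho).$$

The last step uses the fact that the denominator is largest at $t=1/10$. As $1.9(1-x)\ge1.9\cdot5/9>1$, this proves (6).

### B.2 The case $0<t\le1/10$

Put $\varepsilon=e^{-1/t}$. We have $\varepsilon\le\varepsilon^{1-\rho}$, and $1-e^{-u}\le\min\{1,u\}\le u^t$ for $u\ge0$. Therefore

$$\rho+(1-\rho)\varepsilon-\varepsilon^{1-\rho}\ \le\ \rho(1-\varepsilon^{1-\rho})\ \le\ \rho^{1-t}\Big(\frac{1-\rho}t\Big)^t\ =\ (1-t)^{1-t}w\ \le\ (1-t/2)\,w. \tag{7}$$

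The last step follows from Bernoulli's inequality $(1-t)^{1-t}\le1-t(1-t)$.

We use the following case of Finner's inequality. If $g_1,\dots,g_N\ge0$ are functions of $N=n+1$ independent variables, and $g_i$ does not depend on the $i$th variable, then $\mathbb E\prod_ig_i\le\prod_i(\mathbb Eg_i^n)^{1/n}$. Take $g_i=1$ when $i\in I$ and $g_i=\varepsilon^{1/N}$ otherwise. This gives

$$\mathbb E\varepsilon^{1-\rho}\le\big(x+(1-x)\varepsilon^{n/N}\big)^{N/n}.$$

The left side of (7) thus has expectation at least $G(\varepsilon)$, where

$$G(u)=x+(1-x)u-\big(x+(1-x)u^{n/N}\big)^{N/n}.$$

Our choice of $x$ gives $G(0)=x(1-x^{1/n})=x/N$. For $0<u\le1$,

$$G'(u)\ge-(1-x)(u^{-1/N}-1)\ge-\frac{2(1-x)}N\,u^{-1/2},$$

where the second step applies Bernoulli's inequality to $(u^{-1/2})^{2/N}$. Integrating, and using $4(1-x)/x\le4(e-1)<7$, we obtain

$$G(\varepsilon)\ge\frac xN\big(1-7e^{-1/(2t)}\big)\ge\frac xN\,(1-t/2).$$

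The last inequality holds because $e^{-1/(2t)}/t$ increases on $(0,1/10]$ and $7e^{-5}<1/20$. Comparison with (7) proves (6), and hence Theorem 1. □

## C THE LOWER PREFACTOR UNDER AN LR-RADIUS BOUND

### C.1 An isoperimetric estimate

**Lemma 4.** *If $\mathbb P(S_n>0)=x$, then $\mathbb E\sqrt{\rho(1-\rho)}\ge\sqrt2\,x(1-x)/(\pi\sqrt N)$.*

*Proof.* Let $X$ and $X'$ each consist of $n$ copies of $L$, and let $W$ be one further copy. Let $\xi_1,\dots,\xi_n$ be Bernoulli$(\lambda)$. Take all these variables to be independent. Set $Y_i=X_i$ if $\xi_i=1$, and $Y_i=X_i'$ otherwise. Let $Y^{(i)}$ be $Y$ with its $i$th coordinate replaced by $W$, and let $f$ be the indicator that the coordinate sum is positive.

The polynomial $\Phi(\lambda)=\mathbb E[f(Y)\mid X]$ satisfies $\Phi(0)=x$ and $\Phi(1)=f(X)$. With $\zeta_i=(\xi_i-\lambda)/(\lambda(1-\lambda))$, differentiation gives

$$\Phi'(\lambda)=\mathbb E\Big[\sum_i\zeta_if(Y)\,\Big|\,X\Big]=\mathbb E\Big[\sum_i\zeta_i\big(f(Y)-f(Y^{(i)})\big)\,\Big|\,X\Big].$$

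The second equality holds because $\zeta_i$ is centered and independent of $(X,Y^{(i)})$.

The vector $(Y,W)$ is independent of $\xi$ and has the law of $(L_1,\dots,L_N)$. Let $Z=\#\{i:f(Y)\ne f(Y^{(i)})\}$. Conditioning on $(Y,W)$ and applying Cauchy–Schwarz gives $\mathbb E|\Phi'(\lambda)|\le\mathbb E\sqrt Z/\sqrt{\lambda(1-\lambda)}$. Integration yields

$$2x(1-x)=\mathbb E|f(X)-x|\le\pi\,\mathbb E\sqrt Z .$$

Identify $(Y,W)$ with $(L_1,\dots,L_N)$. Then $Z=N(1-\rho)$ if $N\in I$, and $Z=N\rho$ otherwise. By exchangeability, $\mathbb P(N\in I\mid\rho)=\rho$. Hence

$$\mathbb E\sqrt Z=\sqrt N\,\mathbb E\big[\rho\sqrt{1-\rho}+(1-\rho)\sqrt\rho\,\big]\le\sqrt{2N}\,\mathbb E\sqrt{\rho(1-\rho)}.\qquad\square$$

### C.2 Weighting the smallest observations

**Proposition 1.** *Suppose that $L$ is atom-free, $|L|\le B$, $0<t\le1/2$ and $\mathbb P(S_n>0)=1/e$. With $q=\max\{1/N,e^{-tB}\}$,*

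$$\mu h_n\ge\frac{q^{1/2-t}}{340\sqrt N}.$$

*Proof.* Lemma 4 gives $\mathbb E\sqrt{\rho(1-\rho)}\ge1/(10\sqrt N)$. Let $F$ be the distribution function of $L$, so that the variables $U_i=F(L_i)$ are i.i.d. uniform. Let $\mathcal G$ be the event that $U_i\le8\rho$ for all $i\in I$.

If $|I|=j$ and $\mathcal G$ fails, the $j$th smallest $U_i$ exceeds $8j/N$. This is impossible when $8j\ge N$. Otherwise its probability is

$$\mathbb P\big(\mathrm{Bin}(N,8j/N)<j\big)\le e^{\,j-8j(1-1/e)}\le e^{-4j}.$$

Since $\sum_{j\ge1}\sqrt j\,e^{-4j}<1/20$, we conclude that

$$\mathbb E\big[\sqrt{\rho(1-\rho)};\,\mathcal G\big]\ge\frac1{20\sqrt N}. \tag{8}$$

Put $q_0=e^{-tB}$ and $\omega(u)=\sqrt{8/(q_0u)}\,\mathbf 1\{0<u\le8q_0\}$, so that $\int_0^1\omega\le16$. Apply Lemma 2 with $v=1+q_0\,\omega\circ F$. Because $q_0e^{-tL}\le1$, we have $\mathbb E[e^{-tL}v(L)]\le\mu+16\le17\mu$. Using also $(1-\rho)^t\ge\sqrt{1-\rho}$, we get

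$$17\mu h_n\ge\mathbb E\big[V^{1-t}\sqrt{1-\rho}\,\big].$$

By (8), it suffices to show that $V^{1-t}\ge q^{1/2-t}\sqrt\rho$ on $\mathcal G$.

If $\rho=0$ or $\rho\ge q$, this follows from $V\ge\rho$. If $0<\rho<q$, then $q=q_0$ because $\rho\ge1/N$. On $\mathcal G$, each $i\in I$ then has $\omega(U_i)\ge(q\rho)^{-1/2}$, so $V\ge\sqrt{q\rho}$. Thus

$$V^{1-t}\ge\sqrt\rho\,\rho^{-t/2}q^{(1-t)/2}\ge\sqrt\rho\,q^{1/2-t}.\qquad\square$$

### C.3 Eliminating the tilt

Take a pair in $\mathcal P(C_0,B)$, and apply Lemma 1 with $x=1/e$. In the first alternative, $H_n\ge1/e$.

In the second, Proposition 1 applies. The number $z=\log(1/q)$ satisfies $z\le\log N$ and $t\ge z/B$. The function $z/2-z^2/B$ has slope at most $1/2$ on $z\ge0$ and is maximized at $B/4$. Therefore

$$(\tfrac12-t)z\le\frac z2-\frac{z^2}B\le\frac y2-\frac{y^2}B+\frac12 .$$

Now use $H_n\ge h_n$, $\mu\le m$ and $y/2-y^2/B\ge0$. Both alternatives give the lower bound on $\inf H_n$ in (3).

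## D COMPLETION OF THE PHASE DIAGRAM

Constants in this appendix depend only on $C_0$. We use the Kolmogorov–Rogozin inequality (Rogozin, 1961). Write $Q_\lambda(Y)=\sup_u\mathbb P(u\le Y\le u+\lambda)$. There is an absolute constant $A_0$ such that, for i.i.d. $Y_i$ and $\lambda>0$,

$$Q_\lambda(Y_1+\dots+Y_n)\le A_0\big(n(1-Q_\lambda(Y_1))\big)^{-1/2}. \tag{9}$$

### D.1 The largest prefactor

Take any pair with $C=C_0$ and $|L|\le B$, and work at its Chernoff tilt. After exchanging the laws if necessary, $t\le1/2$. Put $Y=tL$. Then $\mathbb EY=0$, $Y\ge-B/2$ and $\mathbb Ee^{-Y}=m$, so

$$\mathbb P(Y<-C_0/2)\ge(m-\sqrt m)\,e^{-B/2}.$$

Jensen's inequality and (4) give $\mathbb EY_+^2\le\mathbb Ee^Y\le m$. If $\mathbb P(Y\ge-C_0/4)\le1/2$, then $\mathbb EY_+=\mathbb EY_-\ge C_0/8$, and Cauchy–Schwarz gives $\mathbb P(Y>0)\ge C_0^2/(64m)$. In either case, $\mathbb P(Y\ge-C_0/4)=\Omega(1)$.

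An interval of length $C_0/4$ cannot meet both $(-\infty,-C_0/2)$ and $[-C_0/4,\infty)$. Hence $1-Q_{C_0/4}(Y)=\Omega(e^{-B/2})$. Use $k(u)\le e^{-t|u|}$, and sum the bound (9) over consecutive intervals of this length. The result is

$$H_n=O\big(e^{B/4}/\sqrt n\big). \tag{10}$$

Together with $H_n\le1$, this is the upper bound on $\sup H_n$ in (3).

For the lower bound, use the spike law of Anonymous (2027). It has mass $\kappa/2$ at each of $\pm B$ and its remaining mass at $0$, where

$$\kappa=\frac{m-1}{\cosh(B/2)-1}=O(e^{-B/2}).$$

It satisfies (5) with $t=1/2$. If $\kappa\le1/2$, its characteristic function is nonnegative, so $0$ is a most likely value of $S_n$. Chebyshev's inequality then gives

$$H_n\ge\mathbb P(S_n=0)\ge\frac{3}{4(1+4\sqrt{n\kappa})},$$

which has the required order. If $\kappa>1/2$, then $B=O(1)$, and Section C.3 already gives $H_n=\Omega(n^{-1/2})$.

### D.2 A lattice that avoids the decision boundary

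**Lemma 5.** *There is $y_0\ge2$, depending only on $C_0$, with the following property. Let $y_0\le y\le\log n$, $4y\le B\le y^3$ and $\theta\in\{1,2\}$. Put $b=B/(1+2e^{-y})$ and $j=\lceil ne^{-y}\rceil$. Then there are $z=y+O(1)$ and $0<r=O(e^{-3y})$ such that, with*

$$t=z/b,\qquad \delta=(j-\theta t)/n,\qquad d=\delta b,$$

*the law $R$ with masses $\delta+r$, $1-\delta-2r$ and $r$ at $d-b$, $d$ and $d+b$ satisfies (5) and is supported in $[-B,B]$. Moreover,*

$$\tfrac13e^{-y}\le\delta\le2e^{-y},\qquad \delta e^z=m-1+o(1),\qquad S_n\in-\theta z+b\mathbb Z,$$

*where $o(1)$ tends to zero uniformly as $y\to\infty$.*

*Proof.* Let $z$ range over $[y-K_0,y+K_0]$, where $K_0=2+|\log(m-1)|$. For large $y$ we have $0<t\le1/3$. Since $1\le ne^{-y}\le j\le2ne^{-y}$, the bounds on $\delta$ follow. They imply $d+b\le B$ and $d\le2y^3e^{-y}=o(1)$.

For every $r$, the mean of $R$ is $d-\delta b=0$. The equation $\mathbb E_Re^{(1-t)L}=m$ is solved by

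$$r=\frac{me^{-(1-t)d}-1+\delta(1-e^{-(1-t)b})}{2\cosh((1-t)b)-2}.$$

The numerator tends to $m-1$, and $(1-t)b=b-z\ge3y-O(1)$. Thus $0<r=O(e^{-3y})$, and $R$ is a probability law for large $y$.

The remaining moment is

$$\mathbb E_Re^{-tL}=e^{-td}\big[1+\delta(e^z-1)+r(2\cosh z-2)\big]=1+\delta e^z+o(1).$$

Since $2e^{-K_0}<m-1<e^{K_0}/3$, this is below $m$ at $z=y-K_0$ and above $m$ at $z=y+K_0$. By continuity, some $z$ makes it equal to $m$.

Finally, $nd=jb-\theta z$, which identifies the lattice. □

### D.3 The smallest prefactor

Let $y=\min\{\log n,B/4\}$. If $y<y_0$, take $R$ uniform on $\{\pm a(C_0)\}$, with $t=1/2$. Applying (10) with radius $a(C_0)$ gives $H_n=O(n^{-1/2})$, which suffices.

If $y\ge y_0$, replace $B$ by $\min\{B,y^3\}$. This preserves $B\ge4y$ and changes $y^2/B$ by at most one. Apply Lemma 5 with $\theta=1$. By (9) with $\lambda=b/2$, every atom of $S_n$ has mass $O((n\delta)^{-1/2})=O(n^{-1/2}e^{y/2})$. Summing two geometric series gives

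$$\sum_{u\in-z+b\mathbb Z}k(u)=e^{-(1-t)z}\left(\frac1{1-e^{-(b-z)}}+\frac1{1-e^{-z}}\right)=O\big(e^{-(1-t)z}\big).$$

Also, $(1-t)z=z-z^2/b=y-y^2/B+O(1)$. Hence $H_n=O(n^{-1/2}e^{-y/2+y^2/B})$.

By Lemma 3, all the bounds in (3) now hold over $\mathcal P(C_0,B)$. Their ratio has order $\min\{\sqrt n,e^{B/4}\}\,e^{y/2-y^2/B}$, which gives the three cases of Theorem 3. □

## E PROOF OF THE EXACT AMBIGUITY LAW

### E.1 Constructions

The spike law has $H_n\ge(1-\kappa)^n$, which tends to $1$ as $B\to\infty$. By Lemma 3, $\sup H_n=1$.

For the infimum, apply Lemma 5 with $y=\log n$, $B=y^3$ and $\theta=2$. Then $j=1$, and

$$tz\to0,\qquad n\delta\to1,\qquad nr\to0,\qquad e^z=(m-1+o(1))\,n.$$

With probability tending to one, no observation equals $d+b$. All observations equal $d$ with probability tending to $1/e$. Since $nd=b-2z$, it follows that $\mathbb P(S_n=b-2z)\to1/e$.

At this lattice point $k=e^{-z+2tz}$. At every other lattice point $k\le e^{-2(1-t)z}=O(n^{-2})$. Thus $H_n=(1+o(1))/(e(m-1)n)$, and Lemma 3 transfers this bound to $\mathcal P(C_0,\infty)$.

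### E.2 The matching lower bound

It suffices to consider pairs in $\mathcal P(C_0,\infty)$ along a sequence $n\to\infty$ with $H_n=O(1/n)$. Since $e_N^*\to0$, Lemma 1 applied with $N$ in place of $n$ supplies $t\in(0,1/2]$ with $\mathbb P(S_N>0)=1/e$.

By (4) and $e_N^*\le e_n^*$, we have $h_n=O(1/n)$ and $h_N\le\mu h_n=O(1/n)$. Proposition 1, again with $N$ in place of $n$, gives $\mu h_N\ge(N+1)^{t-1}/340$. Hence $t=O(1/\log n)$. Put $T=\sqrt{\log n}$, so that $tT\to0$.

**Step 1: most of the tilted mass lies in $(-\sqrt T,\sqrt T)$.** By (4),

$$\mathbb P(L\ge u)\le me^{-u/2}\qquad(u\ge0). \tag{11}$$

In particular, $\mathbb EL_+\le2m$. Suppose that $\mathbb P(L\le-\sqrt T)\ge\varepsilon>0$ along a subsequence. With probability tending to one, at least $\varepsilon N/2$ observations are then at most $-\sqrt T$. By Markov's inequality, $\sum_i(L_i)_+<\varepsilon N\sqrt T/2$ with probability tending to one. Together these contradict $\mathbb P(S_N>0)=1/e$.

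Therefore $\mathbb P(|L|<\sqrt T)\to1$, and

$$\mathbb E[e^{-tL};L\le-\sqrt T]\le\mu-e^{-t\sqrt T}\,\mathbb P(|L|<\sqrt T)\le m-1+o(1). \tag{12}$$

**Step 2: an entropy inequality.** Let $\varphi(p)=p\log(1/p)$ and $f_\tau(u)=\mathbb P(L>\tau-u)$. Tensorization of entropy states that $\mathrm{Ent}\,g\le\sum_i\mathbb E\,\mathrm{Ent}_i\,g$ on a product space. Here $\mathrm{Ent}\,g=\mathbb E[g\log g]-\mathbb Eg\log\mathbb Eg$, and $\mathrm{Ent}_i$ integrates over coordinate $i$ only. For $g=\mathbf 1\{S_N>\tau\}$ it reads

$$\varphi\big(\mathbb P(S_N>\tau)\big)\le N\,\mathbb E\varphi\big(f_\tau(S_n)\big). \tag{13}$$

Since $\mathbb P(0<S_N\le2T)\le e^{2tT}h_N\to0$, the left side tends to $\varphi(1/e)=1/e$ uniformly for $\tau\in[T,2T]$. We average (13) over this interval.

**Step 3: nonpositive sums.** For $u\le0$, Markov's inequality gives $f_\tau(u)\le me^{-T/2}k(u)$. By concavity of $\varphi$ and $\varphi(0)=0$,

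$$\mathbb E[\varphi(f_\tau(S_n));S_n\le0]\le\varphi\big(\mathbb E[f_\tau(S_n);S_n\le0]\big)=O\Big(\frac{e^{-T/2}\log n}n\Big)=o(1/n).$$

**Step 4: positive sums.** Fix $u>0$, and split $[T,2T]$ into three ranges.

- If $\tau\le u-\sqrt T$, then $\varphi(p)\le1-p$ and (12) give
$$\varphi(f_\tau(u))\le\mathbb P(L\le\tau-u)\le e^{t(\tau-u)}\,\mathbb E[e^{-tL};L\le-\sqrt T]\le(m-1+o(1))\,k(u).$$
- If $\tau\ge u+\sqrt T$, then (11) gives $\varphi(f_\tau(u))=o(1)$.
- The remaining values occupy a fraction at most $2/\sqrt T$ of the interval, and $\varphi\le1$ there.

The last two ranges are empty unless $u\le3T$, in which case $k(u)=1-o(1)$. Hence, uniformly in $u>0$,

$$\frac1T\int_T^{2T}\varphi(f_\tau(u))\,d\tau\le(m-1+o(1))\,k(u).$$

The averaged form of (13) now gives $1/e\le N(m-1)h_n+o(1)$. Since $H_n\ge h_n$, Theorem 2 follows. □

## F PROOFS OF THE COROLLARIES

### F.1 Matching gradient moments

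Put $\gamma=e^{-C_0/2}$. By Theorem 2, there is $c=c(C_0)>0$ such that, for every $n$, two pairs in $\mathcal P(C_0/2,\infty)$ have risk ratio at least $2cn$. We apply the following modification to each of them, identifying $P_\pm$ with the laws of $L$.

Choose $W_0,\dots,W_K$ uniform on short disjoint subintervals of $[1/2,1]$. If the intervals are short enough, the matrix $(\mathbb EW_i^r)_{0\le r,i\le K}$ is invertible, because it approaches a Vandermonde matrix. Let $\nu_i^\pm$ be the law of $\pm BW_i$, and define

$$d\widetilde P_+=\lambda\,dP_++\sum_{i=0}^K\big(u_i\,d\nu_i^++v_i\,e^{L}d\nu_i^-\big),\qquad d\widetilde P_-=e^{-L}d\widetilde P_+ .$$

Impose on $(u,v)$ the $2K+2$ linear equations

$$\int(\pm L/B)^r\,d\widetilde P_\pm=\gamma\mathbf 1\{r=0\}+\frac{1-\gamma}{K+1}\sum_{i=0}^K\mathbb EW_i^r,\qquad 0\le r\le K. \tag{14}$$

As $B\to\infty$ and $\lambda\to\gamma$, this system converges to an invertible one with solution $u_i=v_i=(1-\gamma)/(K+1)$. For large $B$ and $\lambda$ in a fixed neighborhood of $\gamma$, its solution is therefore positive, bounded and continuous in $\lambda$. The equations with $r=0$ make $\widetilde P_\pm$ probability laws.

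The added components contribute a nonnegative amount to $\widetilde M(t)$. For each fixed $t\in(0,1)$, this amount tends to zero as $B\to\infty$, uniformly in $\lambda$. Thus $\inf_t\widetilde M(t)\to\lambda\gamma$ uniformly. By continuity, we can choose $\lambda=\lambda_B\to\gamma$ so that the infimum is exactly $\gamma^2=e^{-C_0}$.

Samples that contain an added component contribute at most $\widetilde M(1/2)^n-(\lambda M(1/2))^n\to0$ to $2\widetilde e_n^{\,*}$. Hence $\widetilde e_n^{\,*}\to\gamma^ne_n^*$. For a sufficiently large common $B$, the two modified pairs have risk ratio at least $cn$.

The action is independent of $L$, so (14) matches all the stated PG functions. Its case $r=1$ gives $|\nabla J_s(0)|\ge(1-\gamma)/4$. This proves Corollary 1. □

### F.2 Batch size

The upper bound in Corollary 2 is Chernoff's bound. For the lower bound, group the observations into blocks of size $b=\lceil1/C\rceil$, and put $n'=\lceil n/b\rceil$. Each block has Chernoff information $bC$. Moreover,

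$$(n'+1)bC\le(n+2b-1)C\le(n+1)C+2,\qquad n'+1\le nC+2 .$$

Theorem 1, applied to $n'$ blocks, gives

$$2e_n^*\ge2e_{bn'}^*\ge\frac{e^{-(n+1)C-3}}{nC+2}.$$

If $e_n^*\le\alpha$ and $nC\le\ell$, then $\ell\le(n+1)C+3+\log(\ell+2)$, which is the claimed bound. If $nC>\ell$, the bound is immediate. □
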